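# MINIMAX COST RATES FOR MONTE CARLO INTEGRATION WITH KNOWN GIBBS KERNELS AND A BOUNDED IMPORTANCE RATIO

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Likelihood methods that use the transition density of a Gibbs sampler can estimate a normalizing constant from $n$ draws with error of order $1/n$. They evaluate that density $n^2$ times, so their rate per evaluation is that of ordinary Monte Carlo. We determine, up to logarithmic factors, the best worst-case rate per evaluation. We consider a two-block sampler with computable conditional densities, whose target is bounded by a known multiple of a product trial density. We charge for draws and function evaluations, but not for arithmetic. If the $j$th eigenvalue of the sampler is at most $j^{-b}$, the minimax mean squared error at cost $N$ has order $N^{-1}$ for $b\le1$, $N^{-(b+1)/2}$ for $1\le b\le2$, and $N^{-2+1/b}$ for $b\ge2$. One unbiased estimator attains all these rates, with no smoothness assumption and no knowledge of the spectrum. No sequence of positive eigenvalue bounds, however fast it decays, gives an exponent greater than two. The upper bounds extend, in probability, to Rao–Blackwellizable expectations under Markov chains with a bounded kernel and a spectral gap.

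*Key words and phrases.* Control variates; Gibbs sampler; Leverage scores; Low-rank approximation; Minimax rate; Normalizing constants; Super-efficiency.

## 1. INTRODUCTION AND OVERVIEW

1.1. **The price of super-efficiency.** Let $q(x,z)>0$ be an unnormalized density with respect to a product baseline measure $\mu_1\times\mu_2$, and let $c$ be its normalizing constant. Write

$$q_1(x)=\int q(x,z)\,\mu_2(dz),\qquad q_2(z)=\int q(x,z)\,\mu_1(dx).$$

The Gibbs sampler alternates between the conditional densities $q/q_1$ and $q/q_2$. When these can be computed, so can both margins $q_1$ and $q_2$, although their common integral $c$ is unknown.

Chib (1995) used this information to estimate $c$ at the rate $n^{-1/2}$. Kong et al. (2003) treated the baseline measure as an unknown parameter, and obtained an estimator whose error can be of order $n^{-1}$; see also Tan (2008). Kong, McCullagh, Meng and Nicolae (2006, Section 6.2) named the effective use of such dependence structure as one of two main challenges for the likelihood theory. They also argued that a Monte Carlo method must be judged on computing cost and statistical efficiency together.

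By that standard the $n^{-1}$ rate is inconclusive. The estimator evaluates the kernel at all pairs of draws, so its error at cost $N$ is still $N^{-1/2}$. We ask how much a known kernel can improve the rate when every use of it is paid for.

1.2. **Formulation and main result.** Suppose that $q(x,z)\le Mp_1(x)p_2(z)$, where $M$ is known and $p_1,p_2$ are trial densities that can be sampled and evaluated. We use no structure of the sample spaces, which may have any dimension. For the minimax statement we take both to be $[0,1]$ with Lebesgue measure, and set $M=p_1=p_2=1$.

Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues of the $x$-chain of the Gibbs sampler. They are the squared singular values of the kernel $q/\sqrt{q_1q_2}$. For a sequence $1\ge s_1\ge s_2\ge\cdots>0$, put

$$\mathcal Q(s)=\{q:\ 0<q\le1,\ \ \lambda_j\le s_j\ \text{ for all } j\ge1\}.$$

An *operation* is a draw from a trial density or a conditional density, or an evaluation of $q$, $q_1$ or $q_2$ at any point. Operations may be chosen adaptively and at random. Define

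$$R_N(s)=\inf_{\hat c}\ \sup_{q\in\mathcal Q(s)}E(\hat c-c)^2,$$

where the infimum is over all procedures that use at most $N$ operations.

**Theorem 1.1.** *Let*

$$\gamma(b)=\begin{cases}1,&0<b\le1,\\ (b+1)/2,&1\le b\le2,\\ 2-1/b,&b\ge2.\end{cases}$$

(a) *If $s_j=j^{-b}$, then for some $C$ and all large $N$,*

$$N^{-\gamma(b)}(\log N)^{-C}\le R_N(s)\le N^{-\gamma(b)}(\log N)^{C}.$$

(b) *If $s_j=e^{-\tau j}$ with $\tau>0$, the same holds with $2$ in place of $\gamma(b)$.*

(c) *If the positive sequence $s_j$ decays faster than every power of $j$, then $R_N(s)=N^{-2+o(1)}$.*

*A single unbiased estimator, which does not depend on $s$, attains all the upper bounds. The lower bounds hold even if $1/4\le q\le3/4$.*

With a geometrically decaying spectrum, an error of $1/n$ therefore costs only about $n$ operations instead of $n^2$. In the worst case, no faster decay improves this exponent.

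Section 2 constructs the estimator. Section 3 gives two lower bounds, whose crossing explains the change of formula at $b=2$. Section 4 removes the need for trial densities when the kernel is bounded. One lemma is proved in the Appendix. Throughout, $C$ is a positive constant that may change from line to line. It is absolute in Section 2, Sections 3.1–3.3 and the Appendix.

1.3. **A review of related work.** Rao–Blackwellization (Gelfand and Smith, 1990; Liu, Wong and Kong, 1994) uses the conditional distributions to reduce variance, and leaves the rate unchanged. The work closest to ours is that of Kong et al. (2003) and Tan (2008), who proposed subsampling to lower the cost of the likelihood estimator. Schuster and Klebanov (2021) study a similar mixture estimator, also of quadratic cost. We know of no earlier determination of the optimal rate per evaluation.

Fitted control variates can give faster rates under smoothness or approximation assumptions (Oates, Girolami and Chopin, 2017; Portier and Segers, 2019). Nakatsukasa (2018) discusses low-rank approximations for this purpose. Our control variate is a cross approximation (Goreinov, Tyrtyshnikov and Zamarashkin, 1997), and we combine it with a random form of the blending identity of Gordon (1971).

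The main difficulty is to find good rows and columns of the integrand cheaply. We borrow the idea of sampling recursively by regularized leverage scores (Cohen, Musco and Musco, 2017; Rudi et al., 2018); Bach (2017) connects such scores with quadrature. We also borrow delayed acceptance (Christen and Fox, 2005). Guarantees that read few entries of a matrix usually need structure such as positive semidefiniteness (Musco and Woodruff, 2017) or a random input model (Luan et al., 2019). A Gibbs kernel need have neither. We use a different score, and show that it can be estimated from few entries of any bounded kernel.

## 2. AN ESTIMATOR THAT USES BOTH MARGINS

2.1. **Blending with a control variate.** Let $\alpha$ and $\beta$ be probability measures, and let $|F(x,z)|\le1$. We want $I=\iint F\,d\alpha\,d\beta$. An operation is now a draw from $\alpha$ or $\beta$, or an evaluation of $F$, $F_1=\int F\,d\beta$ or $F_2=\int F\,d\alpha$. We call the points $x$ *rows* and the points $z$ *columns*.

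Write the singular value decomposition as $F=\sum_{j\ge0}\sigma_je_j(x)f_j(z)$. For $0<t\le1$ put

$$\Phi(t)=\sum_j\min(\sigma_j^2,t^2),\qquad \Psi(t)=1+\sum_j\min(\sigma_j,\sigma_j^2/t).$$

For the problem of Section 1, take $\alpha=p_1\mu_1$, $\beta=p_2\mu_2$ and $F=q/(Mp_1p_2)$. Then $c=MI$, and the margins are $F_i=q_i/(Mp_i)\le1$. The operator $F$ is unitarily equivalent to the one with kernel $\sqrt{F_1}\,(q/\sqrt{q_1q_2})\sqrt{F_2}$ with respect to $\mu_1$ and $\mu_2$. Hence

$$\sigma_j^2\le\lambda_j. \tag{2.1}$$

Suppose that rows $x_i$ and columns $z_j$ have been selected, with positive weights $1/\rho(x_i)$ and $1/\rho'(z_j)$. Define a matrix $A$ and vectors $\phi(x)$, $\psi(z)$ by

$$A_{ij}=\frac{F(x_i,z_j)}{\sqrt{\rho(x_i)\rho'(z_j)}},\qquad \phi_j(x)=\frac{F(x,z_j)}{\sqrt{\rho'(z_j)}},\qquad \psi_i(z)=\frac{F(x_i,z)}{\sqrt{\rho(x_i)}}.$$

Our approximation to $F$ is

$$\hat F(x,z)=\phi(x)^\top W\psi(z),\qquad W=(A^\top A+t^2)^{-1}A^\top. \tag{2.2}$$

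The integrals $\alpha\phi$ and $\beta\psi$ are known exactly, because their coordinates are weighted values of $F_2$ and $F_1$.

Let $\hat\alpha$ and $\hat\beta$ be the empirical measures of $m$ fresh independent rows and $m$ fresh independent columns. The estimator is

$$\hat I=\hat\alpha F_1+\hat\beta F_2-(\hat\alpha\times\hat\beta)F+(\hat\alpha\phi-\alpha\phi)^\top W(\hat\beta\psi-\beta\psi). \tag{2.3}$$

Expanding the products gives

$$I-\hat I=\{(\hat\alpha-\alpha)\times(\hat\beta-\beta)\}(F-\hat F).$$

This is the average of the doubly centered version of $F-\hat F$ over the $m^2$ fresh pairs. Given the selected points, those $m^2$ terms have mean zero and are uncorrelated. So $\hat I$ is unbiased, and

$$\operatorname{Var}(\hat I)\le m^{-2}\,E\|F-\hat F\|_2^2. \tag{2.4}$$

2.2. **Which points to keep.** With $m$ of order $\sqrt N$, we can afford about $\sqrt N$ selected points. A plain sample of that size misses rare rows on which $F$ behaves unusually. We shall therefore screen many more candidates, using the score

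$$w_t(x)=1+\sum_j\min(\sigma_j,\sigma_j^2/t)\,e_j(x)^2.$$

The column score $w'_t(z)$ is defined in the same way from the $f_j$. Both scores have mean $\Psi(t)$. As $t$ decreases, $w_t$ increases and $tw_t$ decreases. Also $w_1\le2$, since $\sum_j\sigma_j^2e_j(x)^2=\int F(x,z)^2\beta(dz)\le1$. Here and below we discard null sets of rows and columns.

The scores are unknown. We estimate them by

$$\hat w(x)=1+\phi(x)^\top(A^\top A+t^2)^{-1/2}\phi(x),\qquad \hat w'(z)=1+\psi(z)^\top(AA^\top+t^2)^{-1/2}\psi(z). \tag{2.5}$$

Computing $\hat w(x)$ takes one evaluation for each selected column. An ordinary ridge leverage score would use the power $-1$. The power $-1/2$ is chosen so that the scores also bound every entry of the residual from the best low-rank approximation; see (A.1).

Let $L=\lceil C_0\log N\rceil$, where $C_0$ is a sufficiently large absolute constant.

**Lemma 2.1.** *Let $N$ be large, $N^{-1/2}\le t\le1$ and $n\le N^2$. Draw $n$ rows and $n$ columns independently. Keep each row with probability $\rho(x)/n$ and each column with probability $\rho'(z)/n$, independently, where*

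$$Lw_t/t\le\rho\le n,\qquad Lw'_t/t\le\rho'\le n. \tag{2.6}$$

*Form (2.2) and (2.5) from the points kept. There is an absolute constant $C_1\ge1$ such that:*

(i) *For each fixed $x$, $\ C_1^{-1}\le\hat w(x)/w_t(x)\le C_1$ with probability at least $1-N^{-6}$. The same holds for each fixed column.*

(ii) *There is an event $\mathcal G$, of probability at least $1-N^{-6}$, with $E\big[\|F-\hat F\|_2^2\,1_{\mathcal G}\big]\le C\Phi(t)$.*

The proof is in the Appendix. The constant in (i) does not depend on the slack in (2.6), so errors do not accumulate when the lemma is used repeatedly.

2.3. **The procedure and its variance.** We work through levels $k=0,1,\ldots$ with $4^k\le N$. Put

$$t_k=2^{-k},\qquad n_k=2L\,4^k,\qquad a_0=a_0'=1.$$

At level $k$, draw $n_k$ fresh candidate rows and keep each with probability $a_k(x)$. Do the same for columns, using $a_k'$. With $t=t_k$, $\rho=n_ka_k$ and $\rho'=n_ka_k'$, form $\hat F_k$, $\hat w_k$ and $\hat w_k'$. Then set

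$$a_{k+1}=\min(a_k,\ C_1t_k\hat w_k),\qquad a'_{k+1}=\min(a'_k,\ C_1t_k\hat w'_k). \tag{2.7}$$

Acceptance is decided in stages. Give each candidate $x$ one uniform variable $\omega$, and compute $a_1(x),\ldots,a_k(x)$ in turn. Reject as soon as one of them falls below $\omega$. Most candidates thus leave after the cheap early tests.

Abandon the current level, and stop, if the total cost would exceed $N/2$ or the level keeps more than $\sqrt N$ points. Let $\hat F$ come from the last completed level, with $\hat F=0$ if there is none. Finally compute (2.3) with $m=\lfloor\sqrt N/4\rfloor$. This last step takes at most $m^2+4m+(m+1)\sqrt N\le N/2$ operations for large $N$.

**Theorem 2.2.** *Let $|F|\le1$, and let $N$ exceed an absolute constant. The procedure uses at most $N$ operations and is unbiased. For every $t\in(0,1]$ such that*

$$\Psi(t)/t\le\sqrt N/\log^2N, \tag{2.8}$$

*we have*

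$$E\|F-\hat F\|_2^2\le C\{\Phi(t)\log N+N^{-1}\},\qquad \operatorname{Var}(\hat I)\le\frac CN\{\Phi(t)\log N+N^{-1}\}.$$

*Proof.* Since $\hat w_k\ge1$, we always have $a_k\ge t_k$, and likewise $a'_k\ge t_k$. Hence $\|\phi\|^2$ and $\|\psi\|^2$ are at most $1/t_k$. As $\|W\|\le1/(2t_k)$, it follows that $|\hat F_k|\le N$. Thus $\hat I$ is bounded, and Section 2.1 shows that it is unbiased. By (2.4), it remains to prove the first inequality.

Consider an ideal process that runs through all levels with $4^k\le N$ and never stops early. Before applying (2.7), it truncates $\hat w_k$ to the interval $[w_{t_k}/C_1,\ C_1w_{t_k}]$, and it treats columns in the same way. Induction, using the monotonicity of $w_t$ and $tw_t$, gives

$$\tfrac12\,t_kw_{t_k}\le a_k\le2C_1^2\,t_kw_{t_k}. \tag{2.9}$$

The left inequality gives (2.6). So Lemma 2.1 applies at each level, conditionally on the earlier levels.

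There are at most $N^2$ pairs made of a candidate and an earlier level, and each candidate is independent of the earlier levels. By Lemma 2.1(i), with probability at least $1-N^{-4}$ no truncation takes effect at any candidate. The actual process then agrees with the ideal one until it stops.

We next bound the cost of the ideal process. For $j\le k$, the number of level-$k$ row candidates with $\omega\le a_j(x)$ is conditionally binomial. By (2.9) its mean is at most $2C_1^2n_kt_j\Psi(t_j)$, a quantity which is at least $L$. The count exceeds twice that quantity with probability at most $e^{-L/3}$. The same is true for columns.

Suppose that none of these counts is excessive. Taking $j=k$ shows that level $j$ keeps at most $CL\Psi(t_j)/t_j$ points. A candidate is evaluated against those points only if $\omega\le a_j$. The cost of level $k$ is therefore at most

$$2n_k+C\sum_{j<k}n_kt_j\Psi(t_j)\cdot\frac{L\Psi(t_j)}{t_j}+C\Big(\frac{L\Psi(t_k)}{t_k}\Big)^2\le C(k+1)L^2\Big(\frac{\Psi(t_k)}{t_k}\Big)^2.$$

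Choose $k_0$ with $t/2<t_{k_0}\le t$. Then $\Psi(t_{k_0})/t_{k_0}\le4\Psi(t)/t$, and $4^{k_0}\le N$. The cost bounds grow at least geometrically in $k$. By (2.8), levels $0,\ldots,k_0$ together cost at most $CN/\log N$, and each keeps at most $C\sqrt N/\log N$ points. For large $N$ they are all completed.

Thus, outside an event of probability at most $N^{-3}$, $\hat F$ equals the ideal $\hat F_k$ for some $k\ge k_0$, and the event $\mathcal G$ holds at every level. Lemma 2.1(ii) now gives

$$E\|F-\hat F\|_2^2\le C\sum_{k\ge k_0,\ 4^k\le N}\Phi(t_k)+(1+N)^2N^{-3}.$$

The sum has $O(\log N)$ terms, each at most $\Phi(t)$. □

The construction of $\hat F$ never uses the margins. The first inequality is therefore also a low-rank approximation theorem for arbitrary bounded matrices, at a cost that does not depend on their size.

## 3. LOWER BOUNDS FOR ALL PROCEDURES

3.1. **Two reductions.** We use densities $q=\frac12+G$ with $|G|\le\frac14$. Put

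$$\kappa_r=\min_{1\le j\le r}js_j\le1.$$

Such a density satisfies

$$\operatorname{rank}(G)\le r\ \text{ and }\ 16\|G\|_2^2\le\kappa_r\quad\Longrightarrow\quad q\in\mathcal Q(s). \tag{3.1}$$

To see this, note that $q_1,q_2\ge1/4$ and that $q-G$ has rank one. Hence, for $j\ge1$,

$$\lambda_j\le16\,\sigma_j(q)^2\le16\,\sigma_{j-1}(G)^2\le16\|G\|_2^2/j,$$

and $\lambda_j=0$ for $j>r$.

Next, draws can be replaced by evaluations. A conditional draw is produced by accepting uniform proposals with probability $q\ge1/4$. So $N$ operations can be simulated by $N'=8N$ evaluations, except with probability at most

$$P\{\mathrm{Bin}(8N,1/4)<N\}\le e^{-N/4}.$$

We may restrict estimates to $[0,1]$, and the simulation then changes the risk by at most $e^{-N/4}$. When bounding a Bayes risk from below, we may also fix the procedure's random numbers. It is therefore enough to study deterministic procedures that make $N'$ adaptive evaluations.

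3.2. **An interaction too large to map.** The first construction has rank of order $\sqrt N$. Its noise could be cancelled exactly by reading a complete two-way table, but that table exceeds the budget.

**Theorem 3.1.** *For all large $N$, with $r=\lfloor12\sqrt N\rfloor$,*

$$R_N(s)\ge\frac{\kappa_r}{CN\log N}-CN^{-5}.$$

*Proof.* Let $D=\lceil2\sqrt{N'}\rceil$, so that $2D\le r$. Let $K\in[2N',3N']$ be a multiple of $D$. Cut each axis into $K$ equal cells, which we again denote by $x$ and $z$. Divide the rows equally among $D$ types $i(x)$, and the columns equally among $D$ types $j(z)$.

Let $\mathcal V$ be the Euclidean space of all $(\theta,y,y',u,u')$ such that $\theta\in\mathbb R$, the vectors $y,y'\in\mathbb R^K$ sum to zero, and the $K\times D$ arrays $u,u'$ have zero row and column sums. Give $\mathcal V$ its standard Gaussian distribution, and put

$$G(x,z)=\eta\,\{\theta+y_x+y'_z+u_{x,j(z)}+u'_{z,i(x)}\},\qquad \eta^2=\frac{\kappa_r}{16\cdot130\log N}.$$

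Then $G$ has rank at most $2D$, and

$$c=\tfrac12+\eta\theta,\qquad q_1(x)=c+\eta y_x,\qquad q_2(z)=c+\eta y'_z.$$

Each of the $K^2$ values of $G/\eta$ has variance at most $5$. So $16\max G^2\le\kappa_r$, except with probability at most $N^{-10}$. Outside that event, $q\in\mathcal Q(s)$ by (3.1). By the Cauchy–Schwarz inequality, the exceptional event contributes at most $CN^{-5}$ to the Bayes risk.

Every evaluation reveals a linear functional on $\mathcal V$. By conditioning one step at a time, the posterior is Gaussian, and its covariance is the projection onto the common kernel of the functionals evaluated. This is the usual argument for adaptive linear information (Traub, Wasilkowski and Woźniakowski, 1988). We shall find a vector in that kernel with $\theta=1$ and squared norm at most $37N'$. The posterior variance of $c$ is then at least $\eta^2/(37N')$, which proves the theorem.

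Call a pair of types $(i,j)$ *used* if $q$ was evaluated at a point of those types. Call $j$ *heavy* if it belongs to more than $D/2$ used pairs. The number $d$ of heavy types satisfies $d\le2N'/D\le D/2$.

For heavy $j$, put $g_j=1$ and $h_{ij}=0$ for all $i$. For the other $j$, put $g_j=-d/(D-d)$, and put $h_{ij}=1-g_j$ on used pairs. On the unused pairs with that $j$, give $h_{ij}$ the common value that makes $\sum_ih_{ij}=0$. Then $g$ and each $h_{\cdot j}$ are zero-sum vectors in $[-2,2]^D$, and

$$g_j+h_{ij}=1\quad\text{on every used pair.}$$

Given a zero-sum vector in $[-2,2]^D$ and $k$ of its coordinates, there is a zero-sum vector that agrees with it on those coordinates and has squared norm at most $8k$. If $k>D/2$, keep the original vector. Otherwise, spread the balancing amount equally over the other $D-k$ coordinates.

Now set $\theta=1$. For each row $x$ that occurs in an evaluation, set $y_x=-1$. Choose $u_{x\cdot}$, as just described, to agree with $g$ at the column types evaluated in that row. For each column $z$ that occurs, set $y'_z=-1$, and choose $u'_{z\cdot}$ to agree with $h_{\cdot j(z)}$ at the row types evaluated in that column.

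To satisfy the remaining constraints of $\mathcal V$, pair each such row with a distinct row that does not occur, and give the latter the values $(-y_x,-u_{x\cdot})$. Do the same for columns, and set all other coordinates to zero.

For this vector, each evaluated margin gives $1-1=0$, and each evaluated entry gives $1-1-1+g_j+h_{ij}=0$. Its squared norm is at most $1+4(N'+8N')\le37N'$. □

3.3. **Hidden staircases.** Theorem 3.1 says little when the spectrum decays quickly. One might then hope that the margins reveal any mass which the evaluations of $q$ have missed. The next construction shows that they need not. It is a finite piece of the familiar example in which two iterated integrals differ.

**Theorem 3.2.** *Let $\nu,\ell\ge2$ and $1\le J\le\sqrt N$ be integers such that $\nu^\ell\ge160\,\ell N$ and $J/N\le\kappa_{J\ell}$. Then*

$$R_N(s)\ge\frac{J}{110}\,\nu^{-2\ell-2}-e^{-N/4}.$$

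*Proof.* Cut each axis into $\nu^\ell$ equal cells. Take disjoint unions of cells $S_1,\ldots,S_\ell$ on the first axis, and $T_1,\ldots,T_\ell$ on the second, with $S_i$ and $T_i$ of measure $\nu^{-i}$. Define the staircase

$$H=\sum_{i+j=\ell+1}1_{S_i\times T_j}-\frac1\nu\sum_{i+j=\ell}1_{S_i\times T_j}.$$

For $x\in S_i$ with $i<\ell$, the row integral is $\nu^{-(\ell+1-i)}-\nu^{-1}\nu^{-(\ell-i)}=0$. On $S_\ell$ it is $1/\nu$. Thus the two margins vanish outside $S_\ell$ and $T_\ell$, while

$$\iint H=\nu^{-\ell-1}.$$

The rank of $H$ is at most $\ell$, and its support has measure at most $2\ell\nu^{-\ell}$.

Call $S_i$ and $T_i$ *small* if $i\ge\ell/2$. The small sets of $J$ staircases occupy at most $2J\nu^{-\ell/2}<1/2$ of each axis. Choose staircases $H_1,\ldots,H_J$ uniformly at random, subject to the small sets of different staircases being disjoint on each axis. With independent fair signs $\epsilon_k$, put

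$$G=\frac18\sum_{k=1}^J\epsilon_kH_k.$$

Every point in the support of a staircase has a coordinate in one of its small sets. So at most two staircases are nonzero at any point, and $|G|\le1/4$. Also $16\|G\|_2^2\le2J\ell\nu^{-\ell}\le J/N$, and $G$ has rank at most $J\ell$. By (3.1), $q\in\mathcal Q(s)$.

Say that an evaluation *hits* $H_k$ if $H_k$ contributes a nonzero amount to it. Condition on the other staircases and their signs. The small sets of $H_k$ are then placed uniformly among at least half the cells. Given these, so are its remaining sets. A fixed row therefore lies in its set $S_i$ with probability at most $2\nu^{-i}$, and the same holds independently for columns. Hence any fixed evaluation, of an entry or of a margin, hits $H_k$ with probability at most $8\ell\nu^{-\ell}$.

Run the procedure on the density from which $H_k$ has been deleted. Under our conditioning, this run makes a fixed list of $N'$ evaluations. The actual run follows the same list until it first hits $H_k$. It therefore hits $H_k$ with probability at most $8\ell\nu^{-\ell}N'\le2/5$.

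Finally, reveal all the sets to the procedure once it has finished. The signs of the staircases that were not hit are still independent and fair, and are independent of the other signs. Each adds $(\nu^{-\ell-1}/8)^2$ to the posterior variance of $c$. Their expected number is at least $3J/5$, which gives the bound. □

3.4. **Proof of Theorem 1.1.** For the upper bounds, use Theorem 2.2 and (2.1). When $b\le1$, take $t=1$, for which $\Phi\le1$ and $\Psi\le2$. When $b>1$, splitting the sums at $j=t^{-2/b}$ gives $\Phi(t)\le Ct^{2-2/b}$ and

$$\frac{\Psi(t)}t\le C\times\begin{cases}t^{-2/b},&1<b<2,\\ t^{-1}\log(e/t),&b=2,\\ t^{-1},&b>2.\end{cases}$$

So (2.8) holds with $t$ within a logarithmic factor of $N^{-\min(b,2)/4}$. This gives the upper bound in (a). The calculation needs only $s_j=O(j^{-b})$, so it also gives the upper bound in (c). For (b), $\Psi$ is bounded and $\Phi(t)\le Ct^2\log(e/t)$, and we take $t=CN^{-1/2}\log^2N$.

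For the lower bound in (a), note that $\kappa_r=\min(1,r^{1-b})$. Theorem 3.1 then covers $b\le2$. For $b>2$, use Theorem 3.2 with $\nu=2$, the least admissible $\ell$, and $J=\lfloor N^{1/b}/\ell\rfloor$. Here $\nu^\ell\le CN\log N$ and $\kappa_{J\ell}\ge J\ell/N$. We obtain

$$R_N(s)\ge\frac{N^{-2+1/b}}{C\log^3N}.$$

For (b), take $J=1$, a fixed integer $\nu>e^{2\tau}$, and the least admissible $\ell$. Then $\kappa_\ell\ge e^{-\tau\ell}\ge\nu^{-\ell/2}\ge1/N$ for large $N$, and so $R_N(s)\ge(CN\log N)^{-2}$.

For (c), fix $\ell$, and take $J=1$ and $\nu=\lceil(160\ell N)^{1/\ell}\rceil$. Since $\kappa_\ell>0$, we get $R_N(s)\ge N^{-2-2/\ell}/C$ for large $N$. As $\ell$ is arbitrary, this completes the proof. □

## 4. PRACTICAL IMPLICATIONS AND SOME FUTURE WORK

4.1. **Working from the chain alone.** When the kernel is bounded, a short pilot run supplies the trial densities, much as in layered importance sampling (Martino et al., 2017). The argument also covers expectations and samplers with more than two blocks.

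Let $P$ be a Markov kernel with transition density $p(x,y)$ and invariant density $\pi=q/c>0$, both with respect to $\mu$. Let $g$ be bounded. An operation is now a transition from a chosen state, or an evaluation of $p$, $q$, $g$ or $Pg$.

**Corollary 4.1.** *Suppose that $p(x,y)\le B\pi(y)$ for some $B<\infty$. Suppose also that the singular values $1=\sigma_0\ge\sigma_1\ge\cdots$ of $P$ on $L^2(\pi)$ satisfy $\sigma_1<1$ and $\sigma_j^2=O(j^{-b})$. Then $\int gq\,d\mu$ can be estimated with $N$ operations and error $O_P\{N^{-\gamma(b)/2}(\log N)^C\}$, without knowing $B$, $\sigma_1$ or $b$. The same rate therefore holds for $c$ and for $\pi(g)$.*

*Proof.* Let $\ell=\lceil\log^2N\rceil$, and let $y_1,\ldots,y_\ell$ be the states of the chain at times $\ell,2\ell,\ldots,\ell^2$. Their law is within total variation $\ell\sqrt B\,\sigma_1^{\ell-1}$ of an independent sample from $\pi$. Put

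$$\bar p=\ell^{-1}\sum_ip(y_i,\cdot),\qquad \mathcal B=\{\bar p<\pi/2\}.$$

Hoeffding's inequality, applied at each point, shows that $E\pi(\mathcal B)$ is smaller than every power of $1/N$.

Take $\alpha=\beta=\bar p\mu$ and

$$F(x,y)=\frac{q(x)p(x,y)g(y)}{\ell\,\bar p(x)\bar p(y)}.$$

Run the procedure of Section 2.3 with budget $\lfloor N/(C\ell)\rfloor$, which leaves room for the pilot run and for computing $\bar p$. Use $qPg/(\ell\bar p)$ and $qg/(\ell\bar p)$ as the margins.

Let $\tilde F=F1_{\mathcal B^c\times\mathcal B^c}$. For large $N$ we have $|\tilde F|\le4cB\|g\|_\infty/\ell\le1$. As in (2.1), the singular values of $\tilde F$ are at most $2c\|g\|_\infty\sigma_j/\ell\le\sigma_j$. So Theorem 2.2 and Section 3.4 give the stated rate for a run on $\tilde F$ with its exact margins.

Couple the two runs. With probability tending to one, no draw falls in $\mathcal B$, and they select the same points with the same weights. Their margins differ in $L^1(\alpha)$ by at most $2c\|g\|_\infty\pi(\mathcal B)$. The same quantity bounds the difference between $\ell\iint\tilde F\,d\alpha\,d\beta$ and $\int gq\,d\mu$. The margins enter only through (2.3), whose coefficients are bounded by a power of $N$. By Markov's inequality these discrepancies are negligible, so $\ell\hat I$ has the required error. □

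For a systematic-scan Gibbs sampler, $p$ is a product of full conditional densities. If $g$ depends only on the block that is updated first, then $Pg$ is the conditional expectation used in ordinary Rao–Blackwellization.

4.2. **Some future work.** Three limitations suggest further study.

First, we have counted draws and evaluations. A direct implementation of Section 2.3 also uses on the order of $N^{3/2}$ arithmetic operations, up to logarithmic factors. We have not determined the best rate when these are charged too.

Second, the exponents involve the dimension only through the spectrum, but the constants involve $M/c$ and the size of the leading eigenvalues. These can be unfavorable for strongly dependent, high-dimensional blocks. Unbounded importance ratios are not covered.

Third, the lower bounds use rough densities. They measure what knowledge of the kernel is worth by itself, and they do not exclude faster rates when smoothness or symmetry can also be used.

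## APPENDIX: PROOF OF LEMMA 2.1

*Notation.* Write $w=w_t$ and $w'=w'_t$. Let $r$ be the number of singular values greater than $t$, so that $r\le t^{-2}\le N$. Collect them in a diagonal matrix $\Sigma$, and collect their singular functions in vectors $e(x),f(z)\in\mathbb R^r$. Put

$$Q(x,z)=F(x,z)-e(x)^\top\Sigma f(z),\qquad Q_x=Q(x,\cdot).$$

The operator norm of $Q$ is at most $t$. Its rows are orthogonal to $f$, and its columns to $e$. Moreover

$$\Phi(t)=rt^2+\|Q\|_2^2,\qquad w(x)=1+e(x)^\top\Sigma e(x)+\|Q_x\|^2/t.$$

Consequently

$$\|e(x)\|^2\le w(x)/t,\qquad \|Q_x\|^2\le tw(x),\qquad Q(x,z)^2\le w(x)w'(z), \tag{A.1}$$

with similar bounds for columns. The last inequality follows from $|Q|\le1+|e^\top\Sigma f|$ and the Cauchy–Schwarz inequality.

Let $\chi(x)$ have coordinates $Q(x,z_j)/\sqrt{\rho'(z_j)}$. Let $U$, $V$ and $A_0$ be the matrices with rows

$$e(x_i)^\top/\sqrt{\rho(x_i)},\qquad f(z_j)^\top/\sqrt{\rho'(z_j)},\qquad \chi(x_i)^\top/\sqrt{\rho(x_i)},$$

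respectively. Then

$$A=U\Sigma V^\top+A_0,\qquad \phi(x)=V\Sigma e(x)+\chi(x).$$

*Concentration.* We use the following case of the operator Bernstein inequality (Minsker, 2017; Tropp, 2015, Chapter 7). Let $Y_i$ be independent vectors in a separable Hilbert space, with $\|Y_i\|^2\le2/L$. If $S=\sum_iE(Y_i\otimes Y_i)$ has norm at most $1$ and trace at most $2N$, then

$$P\Big\{\Big\|\sum_iY_i\otimes Y_i-S\Big\|>\tfrac14\Big\}\le CNe^{-L/C}.$$

Choose $C_0$ so that this is at most $N^{-10}$. Suppose that $\|h(x)\|^2\le2w(x)/t$, and that $S=\int h\otimes h\,d\alpha$ has norm at most $1$ and trace at most $2N$. By (2.6), with probability at least $1-N^{-10}$,

$$\Big\|\sum_{\text{kept }x_i}\frac{h(x_i)\otimes h(x_i)}{\rho(x_i)}-S\Big\|\le\frac14. \tag{A.2}$$

The same holds for columns. We apply this in four ways, using (A.1) to check the bound on $h$.

1. Taking $h=e$ and $h=f$ shows that the eigenvalues of $U^\top U$ and $V^\top V$ lie in $[3/4,5/4]$.

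2. Taking $h(z)=Q(\cdot,z)/t\in L^2(\alpha)$ and passing to the Gram matrix gives $\|\int\chi\chi^\top d\alpha\|\le5t^2/4$.

3. For fixed $x$, take $h(z)=\big(f(z),\,Q(x,z)/\sqrt{tw(x)}\big)$. Testing (A.2) on the vector $(v,\sqrt{tw(x)})$ gives
$$\Big|\,\|Vv+\chi(x)\|^2-\|v\|^2-\|Q_x\|^2\Big|\le\tfrac14\{\|v\|^2+tw(x)\}\quad\text{for all }v\in\mathbb R^r. \tag{A.3}$$
Call $x$ *regular* if (A.3) holds. A regular row has $\|\chi(x)\|^2\le5tw(x)/4$.

4. Condition on columns for which item 2 holds. Take $h(x)=\chi(x)/(t\sqrt{5/4})$ on regular rows and $h=0$ elsewhere. The trace of $S$ is at most $\Psi(t)/t\le2N$. If all candidate rows are regular, (A.2) gives $\|A_0\|\le5t/4$.

Let $\mathcal G$ be the event that items 1 and 2 hold and $\|A_0\|\le5t/4$. Since $n\le N^2$, we have $P(\mathcal G^c)\le N^{-7}$. On $\mathcal G$, the triangle inequality gives

$$C^{-1}(V\Sigma^2V^\top+t^2)\preceq A^\top A+t^2\preceq C(V\Sigma^2V^\top+t^2). \tag{A.4}$$

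The same comparison holds between $AA^\top+t^2$ and $U\Sigma^2U^\top+t^2$.

*Proof of* (i). Suppose that $\mathcal G$ holds and $x$ is regular, and suppress the argument $x$. The inverse square root reverses the order $\preceq$. By (A.4), $\hat w$ is therefore within an absolute factor of

$$\tilde w=1+\phi^\top(V\Sigma^2V^\top+t^2)^{-1/2}\phi.$$

For $\delta>0$, the ridge regression identity reads

$$\delta\,\phi^\top(V\Sigma^2V^\top+\delta)^{-1}\phi=\min_{g\in\mathbb R^r}\big\{\|V\Sigma(e-g)+\chi\|^2+\delta\|g\|^2\big\}.$$

By (A.3), this differs from $m_\delta+\|Q_x\|^2$ by at most $(m_\delta+tw)/4$, where

$$m_\delta=\min_g\{\|\Sigma(e-g)\|^2+\delta\|g\|^2\}=\delta\sum_{j<r}\frac{\sigma_j^2e_j^2}{\sigma_j^2+\delta}.$$

Put $\delta=t^2+y^2$, divide by $\delta$, and integrate over $y$, using $\frac2\pi\int_0^\infty(a+y^2)^{-1}dy=a^{-1/2}$. The result is

$$\big|\tilde w-1-\bar m-\|Q_x\|^2/t\big|\le\frac{\bar m+w}4,\qquad \bar m=\sum_{j<r}\frac{\sigma_j^2e_j^2}{\sqrt{\sigma_j^2+t^2}}.$$

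Since $\sigma_j>t$ for $j<r$, the number $\bar m$ lies between $e^\top\Sigma e/\sqrt2$ and $e^\top\Sigma e$. Hence $w/4\le\tilde w\le3w/2$. This proves (i) for rows. For columns, interchange the two coordinates in item 3 and in this argument.

*Proof of* (ii). Work on $\mathcal G$, and fix $z$. The vector $\hat v=W\psi(z)$ minimizes

$$\mathcal L(v)=\|\psi(z)-Av\|^2+t^2\|v\|^2.$$

Therefore $(v-\hat v)^\top(A^\top A+t^2)(v-\hat v)\le\mathcal L(v)$ for every $v$. By item 2 and (A.4),

$$\int\phi\phi^\top d\alpha=V\Sigma^2V^\top+\int\chi\chi^\top d\alpha\preceq C(A^\top A+t^2).$$

It follows that $\|\phi^\top(v-\hat v)\|_{L^2(\alpha)}^2\le C\mathcal L(v)$.

Choose $v=V(V^\top V)^{-1}f(z)$. Then $\|v\|^2\le\frac43\|f(z)\|^2$, and

$$F(x,z)-\phi(x)^\top v=Q(x,z)-\chi(x)^\top v.$$

Use this identity once under $\alpha$ and once at the kept rows. With item 2 and the bound on $A_0$, it gives

$$\|F(\cdot,z)-\hat F(\cdot,z)\|^2_{L^2(\alpha)}\le C\Big\{\|Q(\cdot,z)\|^2_{L^2(\alpha)}+\sum_i\frac{Q(x_i,z)^2}{\rho(x_i)}+t^2\|f(z)\|^2\Big\}.$$

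The expectation of the second term in braces equals the first term. Taking expectations and integrating over $z$ gives the bound $C(2\|Q\|_2^2+rt^2)\le2C\Phi(t)$. □

## REFERENCES

[1] BACH, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research* **18**(21).

[2] CHIB, S. (1995). Marginal likelihood from the Gibbs output. *Journal of the American Statistical Association* **90** 1313–1321.

[3] CHRISTEN, J. A. and FOX, C. (2005). Markov chain Monte Carlo using an approximation. *Journal of Computational and Graphical Statistics* **14** 795–810.

[4] COHEN, M. B., MUSCO, C. and MUSCO, C. (2017). Input sparsity time low-rank approximation via ridge leverage score sampling. *Proceedings of SODA*.

[5] GELFAND, A. E. and SMITH, A. F. M. (1990). Sampling-based approaches to calculating marginal densities. *Journal of the American Statistical Association* **85** 398–409.

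[6] GORDON, W. J. (1971). Blending-function methods of bivariate and multivariate interpolation and approximation. *SIAM Journal on Numerical Analysis* **8** 158–177.

[7] GOREINOV, S. A., TYRTYSHNIKOV, E. E. and ZAMARASHKIN, N. L. (1997). A theory of pseudoskeleton approximations. *Linear Algebra and its Applications* **261** 1–21.

[8] KONG, A., MCCULLAGH, P., MENG, X.-L. and NICOLAE, D. L. (2006). Further explorations of likelihood theory for Monte Carlo integration. Manuscript dated April 5, 2006.

[9] KONG, A., MCCULLAGH, P., MENG, X.-L., NICOLAE, D. and TAN, Z. (2003). A theory of statistical models for Monte Carlo integration (with discussion). *Journal of the Royal Statistical Society, Series B* **65** 585–618.

[10] LIU, J. S., WONG, W. H. and KONG, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81** 27–40.

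[11] LUAN, Q., PAN, V. Y., SVADLENKA, J. and ZHAO, L. (2019). Low rank approximation at sublinear cost. arXiv:1906.04327.

[12] MARTINO, L., ELVIRA, V., LUENGO, D. and CORANDER, J. (2017). Layered adaptive importance sampling. *Statistics and Computing* **27** 599–623.

[13] MINSKER, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics and Probability Letters* **127** 111–119.

[14] MUSCO, C. and WOODRUFF, D. P. (2017). Sublinear time low-rank approximation of positive semidefinite matrices. *Proceedings of FOCS*.

[15] NAKATSUKASA, Y. (2018). Approximate and integrate: Variance reduction in Monte Carlo integration via function approximation. arXiv:1806.05492.

[16] OATES, C. J., GIROLAMI, M. and CHOPIN, N. (2017). Control functionals for Monte Carlo integration. *Journal of the Royal Statistical Society, Series B* **79** 695–718.

[17] PORTIER, F. and SEGERS, J. (2019). Monte Carlo integration with a growing number of control variates. *Journal of Applied Probability* **56** 1168–1186.

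[18] RUDI, A., CALANDRIELLO, D., CARRATINO, L. and ROSASCO, L. (2018). On fast leverage score sampling and optimal learning. *Advances in Neural Information Processing Systems* **31**.

[19] SCHUSTER, I. and KLEBANOV, I. (2021). Markov chain importance sampling: A highly efficient estimator for MCMC. *Journal of Computational and Graphical Statistics* **30** 260–268.

[20] TAN, Z. (2008). Monte Carlo integration with Markov chain. *Journal of Statistical Planning and Inference* **138** 1967–1980.

[21] TRAUB, J. F., WASILKOWSKI, G. W. and WOŹNIAKOWSKI, H. (1988). *Information-Based Complexity*. Academic Press.

[22] TROPP, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* **8** 1–230.
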